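# Strong approximation of the copula process under random censoring: beyond the Bahadur–Kiefer rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** The empirical copula of a right-censored lifetime and completely observed covariates has an i.i.d. representation whose remainder is of order $n^{-3/4}$, up to logarithms. We show that the remainder falls to $n^{-1}(\log n)^\alpha$ when the summands are computed from a second, suitably coupled sample. The estimator can also be coupled with its Gaussian approximation with this error. These results hold in every fixed dimension, away from the end of follow-up, for independent censoring whose distribution is Lipschitz on the quantile scale of the lifetime. The copula must satisfy regularity conditions that admit the Gaussian and Clayton families. For complete data, the results hold on the whole unit cube. If the censoring distribution is only $s$-Hölder and the copula density is also bounded away from zero and infinity, the exponent is $\min(1,3/4+s/2)$. For each $s$, this worst-case exponent is sharp in quadratic mean.

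**Key words:** Empirical copula; right-censored data; strong approximation; i.i.d. representation; copula density

## 1 Introduction

Nonparametric inference on a copula usually begins by replacing the estimator with an average of independent terms, or with a Gaussian process. The size of the remainder determines which procedures can be analysed in this way. In dimension $d$, for example, smoothing with bandwidth $h$ multiplies the bound on the remainder by $h^{-d}$. We ask how small the remainder can be made.

For complete data, the empirical copula has a linear representation with remainder $n^{-3/4}$, up to logarithms; see Stute (1984), Tsukahara (2005) and Segers (2012). The exponent comes from the Bahadur–Kiefer expansion of the marginal quantiles, and Deheuvels (2009) showed that it is exact under independence. The Gaussian approximations of Deheuvels (2009) and Bouzebda & Zari (2013) pass through this representation, so they cannot be more accurate. In contrast, Komlós et al. (1975) approximate the univariate empirical distribution function with error $n^{-1}\log n$, and Tusnády (1977) obtains $n^{-1}(\log n)^2$ for the uniform law on the square. The general multivariate bounds of Massart (1989), Rio (1994) and Cattaneo & Yu (2024) lose a power of $n$.

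For censored data, Major & Rejtő (1988) gave a strong approximation of the Kaplan–Meier estimator. Stute (1996) studied its extension to covariates, and Gribkova & Lopez (2015) proved weak convergence of related copula estimators. Our starting point is the work of Rabhi & Bouezmarni; see also Rabhi et al. (2025). With one covariate and a Lipschitz censoring distribution, they give an i.i.d. representation of the copula estimator with remainder $n^{-3/4}(\log n)^\alpha$. They then apply it to a local-linear density estimator, which requires $nh^4$ to grow faster than a power of $\log n$.

In this paper, we show that the exponent $3/4$ can be raised to $1$ by changing the coupling. We assume a regular copula and independent, Lipschitz censoring, and we stay away from the end of follow-up. The exponent $1$ is the best possible. To our knowledge, the result is new for complete data as well. We also determine the effect of rough censoring. Among regular copulas with densities bounded away from zero and infinity, the exponent $1$ is guaranteed in quadratic mean exactly when the Hölder exponent of the censoring distribution is at least $1/2$. A single atom can force the rate $n^{-3/4}$ for every Gaussian approximation.

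There is a univariate precedent. Csörgő & Révész (1978) avoid the Bahadur–Kiefer loss for the quantile process by constructing a bridge for it directly. For a copula, several dependent random changes of scale act at once. We remove them one at a time, using the conditional independence of concomitants (Bhattacharya, 1974) and constructing a new sample at each step. The auxiliary Gaussian coupling combines the martingale embedding of Eldan et al. (2020) with matrix concentration. The comparison of scales is a Hilbert-space version of the dyadic scheme of Komlós et al. (1975).

Section 2 defines the estimator, states the upper and lower bounds, and applies them to the copula density. All proofs are in the appendix.

## 2 Estimators and main results

Let $Y$ be a lifetime and $X$ a vector of $d-1\ge1$ covariates. The vector $(X,Y)$ has continuous margins $F_1,\dots,F_d$, copula $\mathbb C$ and copula density $c$. Let $C$ be a censoring variable with distribution $G$. We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\mathrm I(Y\le C)$. With $\widehat G$ the Kaplan–Meier estimator of $G$, put

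$$\widehat F(x,y)=\frac1n\sum_{i=1}^n\frac{\delta_i\,\mathrm I(X_i\le x,\,Z_i\le y)}{1-\widehat G(Z_i^-)} .$$

For $j<d$, let $\widehat F_j$ be the empirical distribution function of the $j$th covariate. Let $\widehat F_d=\widehat F(\infty,\cdot)$, which is the Kaplan–Meier estimator of $F_d$. We study

$$\widehat{\mathbb C}(x)=\widehat F\big(\widehat F_1^{-1}(x_1),\dots,\widehat F_d^{-1}(x_d)\big). \tag{1}$$

For $d=2$, this is the estimator of Rabhi & Bouezmarni. Without censoring, it is the empirical copula.

Since (1) depends only on ranks and censoring indicators, we work on the uniform scale. Write
$$U_j=F_j(X_j),\quad V=F_d(Y),\quad D=F_d(C),\quad W=\min(V,D),\quad \zeta=(U,W,\delta).$$
Let $g(t)=P(D\ge t)$, $w=1/g$ and $\sigma(t)=\{t(1-t)\}^{1/2}$. Points of $[0,1]^d$ are written $x=(u,v)$, with $v=x_d$. In the following conditions, $B$ is a constant and $s\in[0,1]$.

**(A1)** $C$ is independent of $(X,Y)$, and $g(\tau_0)>0$, where $0<\tau<\tau_0<1$ are fixed.

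**(A2)** For all $j\ne k$ and $t,t'\in(0,1)$,
$$\Big\|\sqrt{c}\,\big|_{x_j=t}-\sqrt{c}\,\big|_{x_j=t'}\Big\|_{L^2([0,1]^{d-1})}\le B\,|\operatorname{logit}t-\operatorname{logit}t'|,\qquad c_{jk}(t,t')\le\frac{B}{\sigma(t)\sigma(t')},$$
where $c_{jk}$ is the marginal density of coordinates $j$ and $k$.

**(A3)** $|g(t)-g(t')|\le B|t-t'|^s$ on $[0,\tau_0]$.

For $s=0$, (A3) is no restriction. The second bound in (A2) is used by Omelka et al. (2009). Examples are given in Remark 1.

Let $\mathbb C_j=\partial\mathbb C/\partial x_j$, and define
$$M(t)=\delta\,\mathrm I(W\le t)-\int_0^t\frac{\mathrm I(W\ge r)}{1-r}\,\mathrm dr,\qquad \kappa(t)=(1-t)\int_0^t\frac{w(r)}{1-r}\,\mathrm dM(r).$$
The influence function of (1) is

$$\begin{aligned}\chi_x(\zeta)={}&\delta\,w(W)\,\mathrm I(U\le u,W\le v)-\int_0^v\mathbb C_d(u,t)\,\frac{w(t)\mathrm I(W\ge t)+\kappa(t)}{1-t}\,\mathrm dt\\&-\mathbb C_d(x)\kappa(v)-\sum_{j<d}\mathbb C_j(x)\{\mathrm I(U_j\le u_j)-u_j\}.\end{aligned}\tag{2}$$

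Let $\mathbb G$ be the continuous centred Gaussian process with covariance $E\chi_x\chi_y$. Write $\|\cdot\|_\tau$ for the supremum over $[0,1]^{d-1}\times[0,\tau]$.

**Theorem 1**

1. *Suppose that (A1)–(A3) hold. Put*
$$\gamma=\begin{cases}\min(1,\,3/4+s/2)&\text{if $c$ is bounded away from $0$ and $\infty$,}\\ (3+s)/4&\text{otherwise.}\end{cases}$$
*There is $\alpha=\alpha(d)$ with the following property. For every $q>0$ and $n\ge2$, an extension of the probability space carries i.i.d. copies $\zeta_1^*,\dots,\zeta_n^*$ of $\zeta$ and a copy $\mathbb G_n$ of $\mathbb G$ such that*
$$\Big\|\widehat{\mathbb C}-\mathbb C-\frac1n\sum_{i=1}^n\chi_\cdot(\zeta_i^*)\Big\|_\tau+\big\|\widehat{\mathbb C}-\mathbb C-n^{-1/2}\mathbb G_n\big\|_\tau\le B_q\,n^{-\gamma}(\log n)^\alpha \tag{3}$$
*with probability at least $1-B_qn^{-q}$. The constant $B_q$ does not depend on $n$. In particular, $\gamma=1$ whenever $s=1$.*

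2. *Suppose that there is no censoring and that (A2) holds. Then (3) holds with $\gamma=1$ and $\tau=1$.*

To discuss optimality, define
$$\mathcal D_n=\inf\Big(E\big\|\widehat{\mathbb C}-\mathbb C-n^{-1/2}\mathbb G\big\|_\tau^2\Big)^{1/2},$$
where the infimum runs over all couplings of the data with $\mathbb G$.

**Theorem 2**

1. *Under the conditions of either part of Theorem 1, $\mathcal D_n=\mathcal O(n^{-\gamma}(\log n)^\alpha)$, and $\mathcal D_n\ge1/(3n)$ for all large $n$.*

2. *Let $0\le s<1/2$, $c\equiv1$ and $\tau=3/4$. Let $w(t)=1$ for $t\le1/2$ and $w(t)=1+(t-1/2)^s$ for $t>1/2$. Then (A1)–(A3) hold and*
$$\liminf_{n\to\infty}n^{3/4+s/2}\,\mathcal D_n>0 .$$

3. *In the model of part 2 with $s=0$, there is $\epsilon>0$ such that, for arbitrary Gaussian processes $\mathbb Z_n$ and arbitrary couplings,*
$$\liminf_{n\to\infty}P\big(\|\widehat{\mathbb C}-\mathbb Z_n\|_\tau>\epsilon n^{-3/4}\big)\ge\epsilon .$$

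Thus $\min(1,3/4+s/2)$ is the exact worst-case exponent of $\mathcal D_n$ among models that satisfy (A1)–(A3) and have $c$ bounded away from zero and infinity.

We turn to the copula density. Let $K$ be a symmetric density of bounded variation supported on $[-1,1]$. For $h\le1/2$, its local-linear modification at $t$ is
$$K_{t,h}(z)=K(z)\,\frac{m_2-m_1z}{m_0m_2-m_1^2},\qquad m_l=\int_{(t-1)/h}^{t/h}r^lK(r)\,\mathrm dr .$$
Put $k_{x,h}(y)=h^{-d}\prod_jK_{x_j,h}((x_j-y_j)/h)$, and
$$\widehat c_h(x)=\int k_{x,h}\,\mathrm d\widehat{\mathbb C},\qquad c_h(x)=\int k_{x,h}\,\mathrm d\mathbb C,\qquad Z_{n,h}(x)=h^{d/2}\int k_{x,h}\,\mathrm d\mathbb G_n .$$
The last integral is defined by parts, so $Z_{n,h}(x)$ is a Gaussian field in $(x,h)$.

**Corollary 1** *Suppose that Theorem 1 applies with $\gamma=1$. With probability $1-\mathcal O(n^{-q})$,*
$$\Big|(nh^d)^{1/2}\{\widehat c_h(x)-c_h(x)\}-Z_{n,h}(x)\Big|=\mathcal O\Big(\frac{(\log n)^\alpha}{(nh^d)^{1/2}}\Big),$$
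*uniformly over all $h\le1/2$ and all $x$ with $\min(x_d+h,1)\le\tau$, boundary points included.*

The error vanishes as soon as $nh^d/(\log n)^{2\alpha}\to\infty$. The same argument with a remainder $n^{-3/4}$ would need $nh^{2d}\to\infty$. For $d\ge4$, that requirement is incompatible with the usual undersmoothing condition $nh^{d+4}\to0$.

**Remark 1**

1. *Condition (A2) holds for every positive Lipschitz density on the closed cube. It holds for Clayton copulas with parameter $\theta>0$, because $x_j\,\partial_j\log c$ is bounded and $c_{jk}(t,t')\le(1+\theta)/\max(t,t')$. It also holds for nonsingular Gaussian copulas. On the normal scale, their conditional laws are translates of a fixed normal law by a multiple of $\Phi^{-1}(t)$, and $(\Phi^{-1})'(t)=\mathcal O(\sigma^{-2}(t))$. This gives the first bound, and also $c_{jk}(t,t')=\mathcal O(\min\{\sigma^{-2}(t),\sigma^{-2}(t')\})$.*

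2. *The sample $(\zeta_i^*)$ differs from the observed one and is constructed separately for each $n$. We do not claim an approximation by a single Kiefer process.*

3. *The independence in (A1) is stronger than the two conditions of Stute (1996) used by Rabhi & Bouezmarni. We have not optimized $\alpha$, and we do not claim that $(3+s)/4$ is sharp when $0<s<1$.*

## Appendix: Proofs of main results

Fix $q>0$ and take $n$ large. The symbol $\lesssim$ hides a constant that does not depend on $n$. We write $\xi\prec r$, or $\xi=\mathcal O_\prec(r)$, if $|\xi|\lesssim r(\log n)^\alpha$ for some $\alpha=\alpha(d)$, simultaneously for all values of the free arguments, outside an event of probability $\mathcal O(n^{-q})$. Successive couplings are joined by the gluing lemma. Conditional couplings are selected measurably in the conditioning variables, as the Jankov–von Neumann theorem permits.

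We use three standard inequalities.

- A martingale $N$ that starts at zero and has jumps bounded by $b$ satisfies $P(\sup|N|\ge z,\langle N\rangle\le v)\le2\exp\{-z^2/(2v+2bz/3)\}$ (Shorack & Wellner, 1986, Appendix B).
- If $P_i$ are independent centred symmetric $N\times N$ matrices with $\|P_i\|\le b$ and $\|\sum EP_i^2\|\le v$, then $P(\|\sum P_i\|\ge z)\le2N\exp\{-z^2/(2v+2bz/3)\}$ (Tropp, 2012).
- A separable centred Gaussian field with variances at most $\varepsilon^2$, where $\varepsilon\ge1$, and $\eta$-covering numbers at most $(2+n/\eta)^{\mathcal O(1)}$ is $\mathcal O_\prec(\varepsilon)$. This follows from the inequalities of Dudley and Borell.

Put $\rho(t)=\sigma(t)n^{-1/2}+n^{-1}$ and $\mathfrak d(t,t')=\min(1,|\operatorname{logit}t-\operatorname{logit}t'|)$. If $t'-t\prec\rho(t)$, then

$$\rho(t')\prec\rho(t)\prec\rho(t'),\qquad \mathfrak d(t,t')\prec\frac1{n\rho(t)},\qquad \int_t^{t'}\frac{\mathrm dr}{\sigma(r)}\prec n^{-1/2}. \tag{4}$$

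Indeed, if $n\sigma^2(t)$ exceeds a large power of $\log n$, then $\sigma$ is comparable to $\sigma(t)$ between $t$ and $t'$. Otherwise $\rho(t)$ and $t'-t$ are both $\mathcal O_\prec(1/n)$.

Since $\mathbb C_k$ is a conditional distribution function, (A2) gives

$$|\mathbb C_k(x)-\mathbb C_k(y)|\lesssim\mathfrak d(x_k,y_k)+\min\Big\{1,\ \frac1{\sigma(x_k)}\sum_{j\ne k}\Big|\int_{x_j}^{y_j}\frac{\mathrm dr}{\sigma(r)}\Big|\Big\}. \tag{5}$$

This also justifies the continuity of $\mathbb G$. In the second line of (2), $\mathbb C_j$ multiplies a variable that is $1/2$-Hölder in $L^2$ and has norm $\mathcal O(\sigma(x_j))$. By (5), the product is $1/2$-Hölder in $L^2$. The same holds for the first line, because $w$ and $\kappa$ are bounded and $\int|\mathbb C_d(u,t)-\mathbb C_d(u',t)|\,\mathrm dt\le|u-u'|_1$.

**Lemma 1** *Let $\xi_1,\dots,\xi_m$, $m\le n$, be independent random vectors in $\mathbb R^p$, $p\le d+1$, and put $S(y)=\sum_i\{\mathrm I(\xi_i\le y)-P(\xi_i\le y)\}$. They can be coupled with a centred Gaussian field $\Gamma$ that has the covariance of $S$ and satisfies $S-\Gamma\prec1$. The constants depend only on $p$ and $q$.*

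**Proof.** Apply to each coordinate the randomized probability transform of its average marginal law. Orthant events remain orthant events, so we may assume that the average margins are uniform.

Choose $\ell$ with $n\le2^\ell<2n$. Each slab of the grid of mesh $2^{-\ell}$ has expected count at most one, and hence contains $\mathcal O_\prec(1)$ points. Moreover, $\operatorname{Var}\{\Gamma(y)-\Gamma(z)\}\le n|y-z|_1$. Rounding $y$ to the grid therefore changes both fields by $\mathcal O_\prec(1)$. It suffices to couple them on the grid.

Let $\eta_i\in\{0,1\}^N$ list the indicators that $\xi_i$ belongs to each product of dyadic intervals of lengths at least $2^{-\ell}$. Then $N\le(4n)^p$ and $|\eta_i|^2=b:=(\ell+1)^p$. Distinct possible values of $\eta_i$ are at distance at least $\sqrt2$. A grid orthant is a disjoint union of at most $b$ such products, so its indicator is $\langle\theta,\eta_i\rangle$ with $|\theta|^2\le b$.

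Let $\beta_i$ be independent standard Brownian motions in $\mathbb R^N$, independent of the $\eta_i$. Denote by $\widehat\eta_i(t)$ and $\Sigma_i(t)$ the conditional mean and covariance of $\eta_i$ given $(r\eta_i+\beta_i(r))_{r\le t}$. The filtering equation is $\mathrm d\widehat\eta_i=\Sigma_i\,\mathrm d\widetilde\beta_i$, with independent innovation Brownian motions $\widetilde\beta_i$ (Liptser & Shiryaev, 2001). Put $Q(t)=\sum_i\Sigma_i(t)^2$ and $\overline Q(t)=EQ(t)$. On an extension of the space, there is a Brownian motion $\beta$ such that
$$\sum_i\{\widehat\eta_i(T)-E\eta_i\}=\int_0^TQ^{1/2}\,\mathrm d\beta .$$
Define
$$\mathbf g=\int_0^T\overline Q^{1/2}\,\mathrm d\beta+\mathbf g_0,$$
where $\mathbf g_0$ is an independent centred normal vector with covariance $\sum_iE\Sigma_i(T)$. Then $\mathbf g$ is Gaussian with the covariance of $\sum_i\eta_i$.

The conditional mean has no larger quadratic risk than the possible value nearest to $\eta_i+\beta_i(T)/T$. Hence
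$$E|\eta_i-\widehat\eta_i(T)|^2\le2b(2n)^pe^{-T/4}.$$
Take $T$ to be a large multiple of $\log n$. By Markov's inequality, $\mathbf g_0$ and $\sum_i\{\eta_i-\widehat\eta_i(T)\}$ have norms $\mathcal O_\prec(1)$.

It remains to compare the square roots. Fix $t$, and let $\varepsilon=A\,b\sqrt{\log n}$ with $A$ large. For $\lambda>0$, the matrices
$$(\overline Q+\lambda)^{-1/2}\,\Sigma_i^2\,(\overline Q+\lambda)^{-1/2}$$
are independent and positive semidefinite. Their norms are at most $b^2/\lambda$, and their means sum to at most the identity. The matrix Bernstein inequality thus applies with both parameters equal to $b^2/\lambda$. Apply it at $\lambda=4^k\varepsilon^2$, $k\ge1$, and note that the norm below decreases in $\lambda$. Outside an event of probability $n^{-q'}$, where $q'$ can be made arbitrarily large through $A$,
$$\big\|(\overline Q+\lambda)^{-1/2}(Q-\overline Q)(\overline Q+\lambda)^{-1/2}\big\|\le\min\big(1/2,\,2\varepsilon\lambda^{-1/2}\big),\qquad4\varepsilon^2\le\lambda\le n^2b^4 .$$
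In this range, $\|(Q+\lambda)^{-1}-(\overline Q+\lambda)^{-1}\|\le4\varepsilon\lambda^{-3/2}$. For smaller $\lambda$ we use the bound $1/\lambda$, and for larger $\lambda$ the bound $nb^2/\lambda^2$. The identity
$$Q^{1/2}-\overline Q^{1/2}=\frac1\pi\int_0^\infty\lambda^{1/2}\big\{(\overline Q+\lambda)^{-1}-(Q+\lambda)^{-1}\big\}\,\mathrm d\lambda$$
now gives $\|Q^{1/2}-\overline Q^{1/2}\|\lesssim\varepsilon\log n$.

This norm never exceeds $b\sqrt n$. Fubini's theorem and Markov's inequality therefore give $\int_0^T\|Q^{1/2}-\overline Q^{1/2}\|^2\,\mathrm dt\prec1$. For each grid orthant, the continuous martingale $\langle\theta,\int(Q^{1/2}-\overline Q^{1/2})\,\mathrm d\beta\rangle$ has quadratic variation $\mathcal O_\prec(1)$. The martingale inequality and a union bound complete the proof, with $\Gamma=\langle\theta,\mathbf g\rangle$ on the grid. ■

For a finite sequence, or a function on a finite ordered set, let $\|\cdot\|_V$ be the supremum norm plus the total variation.

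**Lemma 2** *Let $\xi_1,\dots,\xi_m$, $m\le n$, be independent vectors in $\mathbb R^p$, $p\le d$. Let $e_{iy}$ be elements of a Hilbert space $E$ with $\langle e_{iy},e_{iz}\rangle=\operatorname{Cov}\{\mathrm I(\xi_i\le y),\mathrm I(\xi_i\le z)\}$. Consider $\mathcal O(n)$ pairs $(a,b)$ of vectors in $\mathbb R^m$ with $\|a\|_V+\|b\|_V\lesssim1$. Suppose that two linear isometries $J_1,J_2$ of $E^m$ into a Hilbert space satisfy*
$$|J_1(a_ie_{iy})_i-J_2(b_ie_{iy})_i|\le\varepsilon$$
*for all pairs and all $y$, where $\varepsilon\ge1$. Then there is a copy $(\xi_i')$ of $(\xi_i)$ such that*
$$\sum_ia_i\{\mathrm I(\xi_i\le y)-P(\xi_i\le y)\}-\sum_ib_i\{\mathrm I(\xi_i'\le y)-P(\xi_i\le y)\}\prec\varepsilon .$$

**Proof.** Let $\mathcal Z$ be an isonormal process on the target space, and put $\Gamma_l(j,y)=\mathcal Z\big(J_l(\mathrm I(i\le j)e_{iy})_i\big)$ for $l=1,2$. Both fields have the Gaussian law that Lemma 1 associates with the vectors $(i,\xi_i)$. Use that lemma to couple $(\xi_i)$ with $\Gamma_1$, and $(\xi_i')$ with $\Gamma_2$. By summation by parts, the difference in the statement equals
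$$\mathcal Z\big(J_1(a_ie_{iy})_i-J_2(b_ie_{iy})_i\big)+\mathcal O_\prec(1).$$
This Gaussian field has variances at most $\varepsilon^2$. Its covering numbers are polynomial because orthants form a VC class. Hence it is $\mathcal O_\prec(\varepsilon)$. ■

The next lemma supplies the isometries. It requires the standard deviations of increments to be close, while the points themselves may move much further.

**Lemma 3** *Let $\nu_1=\sum_{i\le m}a_i^2\delta_{p_i}$ and $\nu_2=\sum_{i\le m}b_i^2\delta_{t_i}$ each have $m$ distinct atoms in $(0,1]$, with $a_i,b_i>0$. Suppose that $|\nu_1(I)^{1/2}-\nu_2(I)^{1/2}|\le\varepsilon$ for every interval $I$, and that $\nu_1(I),\nu_2(I)\le\varepsilon^2$ when $|I|\le1/n$. Then there are linear isometries $J_1,J_2$ of $E^m$ into a Hilbert space such that, for every $E$-valued function $f$ on the set of atoms,*
$$|J_1(a_if(p_i))_i-J_2(b_if(t_i))_i|\lesssim\varepsilon(\log n)^2\,\|f\|_V .$$

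**Proof.** Take orthonormal vectors $\omega$ and $\omega_I$, where $I$ runs over the dyadic intervals. For $\nu=\nu_l$, put $X^l_{(0,1]}=\nu((0,1])^{1/2}\omega$. If $I$ has halves $I_0,I_1$, write
$$\big(\nu(I_0)^{1/2},\nu(I_1)^{1/2}\big)=r_l(\cos\vartheta_l,\sin\vartheta_l),$$
and define
$$X^l_{I_0}=\cos^2\vartheta_l\,X^l_I+r_l\cos\vartheta_l\sin\vartheta_l\,\omega_I,\qquad X^l_{I_1}=X^l_I-X^l_{I_0}.$$
By induction, the vectors in each generation are orthogonal and $|X^l_I|^2=\nu_l(I)$. The atoms are separated after finitely many generations, so $\mathrm I_I\mapsto X_I^l$ defines an isometry of $L^2(\nu_l)$.

The two points $r_l(\cos\vartheta_l,\sin\vartheta_l)$ are within $\sqrt2\,\varepsilon$ of each other. Consequently,
$$r_2|\cos^2\vartheta_1-\cos^2\vartheta_2|+|r_1\cos\vartheta_1\sin\vartheta_1-r_2\cos\vartheta_2\sin\vartheta_2|\lesssim\varepsilon .$$
Thus $|X_I^1-X_I^2|$ grows by at most $\mathcal O(\varepsilon)$ per generation.

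An interval $(0,t]$ is a union of $\mathcal O(\log n)$ dyadic intervals from the first $\mathcal O(\log n)$ generations and one interval of length at most $1/n$. The two images of its indicator therefore differ by $\mathcal O(\varepsilon\log^2n)$. Identify $f\in L^2(\nu_1)$ with $(a_if(p_i))_i$, and do likewise for $\nu_2$. Tensoring with the identity of $E$ and summing by parts gives the result. ■

Let $R(t)=\sum_i\mathrm I(W_i\ge t)$. The estimated weight is
$$\widehat w(t)=\{1-\widehat G(t^-)\}^{-1}=n\{1-\widehat F_d(t^-)\}/R(t).$$
It is predictable, nondecreasing and at least one. Put $\overline\kappa=n^{-1}\sum_i\kappa_i$. The following estimates are of a classical type.

**Lemma 4** *For $j<d$, $\widehat F_j(t)-t\prec\rho(t)$ on $[0,1]$. Under (A1), $\widehat w(\tau_0)\lesssim1$ with probability $1-\mathcal O(n^{-q})$, and on $[0,\tau_0]$,*
$$\widehat F_d(t)-t\prec\rho(t),\qquad\widehat w-w\prec n^{-1/2},\qquad\widehat F_d(t)-t-\overline\kappa(t)\prec n^{-1}.$$

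**Proof.** The first claim follows from Bernstein's inequality on a grid of mesh $1/n$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $R(t)/n-(1-t)g(t)\prec n^{-1/2}$, which bounds $\widehat w$. As long as $R>0$, Duhamel's identity reads
$$\widehat F_d(t)-t=\frac{1-t}n\int_0^t\frac{\widehat w(r)}{1-r}\,\mathrm d\sum_iM_i(r).$$
After truncation of the predictable integrand, the integral has bounded jumps and predictable variation $\mathcal O(nt)$. The martingale inequality, applied up to each time $2^{-k}\tau_0\ge1/n$, gives $\widehat F_d(t)-t\prec\rho(t)$. The formula for $\widehat w$ then gives $\widehat w-w\prec n^{-1/2}$.

Finally, replace $\widehat w$ by $\widehat w-w$ in the integral and truncate again. The jumps and the predictable variation are now $\mathcal O_\prec(1)$, which proves the last claim. ■

By (4), we also have $\widehat F_j^{-1}(t)-t\prec\rho(t)$, with $t\le\tau$ when $j=d$.

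**Proof of Theorem 1.**

*Step 1: conditioning on one coordinate.* For each $k\le d$, we define points $t_i,p_i$, weights $a_i,b_i$ and marks $\xi_i$.

If $k<d$, condition on the $k$th covariates, with ordered values $t_1<\dots<t_n$. Put $p_i=i/(n+1)$ and $a_i=b_i=1$. The mark $\xi_i$ consists of the other components of the observation at $t_i$.

If $k=d$, condition on all pairs $(W_i,\delta_i)$. Put $\tau_1=(\tau+\tau_0)/2$, and let $t_1<\dots<t_m$ be the failure times in $(0,\tau_1]$. The marks are their covariate vectors. Put
$$a_i=\widehat w(t_i),\qquad b_i=w(t_i),\qquad p_i=\lambda(\widehat F_d(t_i)).$$
Here $\lambda$ is the identity on $[0,\tau]$ and maps $[\tau,\widehat F_d(\tau_1)]$ affinely onto $[\tau,\tau_1]$. Its slopes are $1+\mathcal O_\prec(n^{-1/2})$.

In both cases, $p_i-t_i\prec\rho(t_i)$, and the spacings of the $p_i$ are of exact order $1/n$. The estimates in this step and the next depend only on the conditioning variables. On the event where one of them fails, we leave the sample unchanged.

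The marks are conditionally independent. By (A1), a mark at $t$ is a fixed function of a vector whose law $\mu_t$ has density $c_t=c|_{x_k=t}$. The reference measure is Lebesgue measure if $k=d$, and its product with the law of $D$ if $k<d$. Let $E$ be the $L^2$ space of this measure. For bounded $\varphi$, put
$$e_\varphi(t)=(\varphi-\mu_t\varphi)\sqrt{c_t}\in E .$$
Inner products of these vectors are conditional covariances. For indicators $\varphi$, (A2) gives
$$|e_\varphi(t)-e_\varphi(t')|+|\mu_t\varphi-\mu_{t'}\varphi|\lesssim\mathfrak d(t,t').$$
With probability $1-\mathcal O(n^{-q})$, all the points lie in $[n^{-q-1},1-n^{-q-1}]$. Together with (4), this gives

$$\|e_\varphi\|_V\prec1,\qquad\sum_i|e_\varphi(t_i)-e_\varphi(p_i)|^2\prec\sum_i\{n\rho(p_i)\}^{-2}\prec1 . \tag{6}$$

For the conditional means, with $t\le\tau$ when $k=d$, we have

$$\frac1n\sum_ia_i\,\mu_{t_i}\varphi\,\{\mathrm I(p_i\le t)-\mathrm I(t_i\le t)\}=-\mu_t\varphi\,\{\widehat F_k(t)-t\}+\mathcal O_\prec(n^{-1}). \tag{7}$$

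Indeed, the nonzero terms all have the same sign, and their total signed weight is $t-\widehat F_k(t)+\mathcal O(1/n)\prec\rho(t)$. In each such term, $t$ lies between $t_i$ and $p_i$, so $\mu_{t_i}\varphi-\mu_t\varphi\prec1/\{n\rho(t)\}$ by (4).

Note also that $\mathrm I(p_i\le t)$ and $\mathrm I(t_i\le\widehat F_k^{-1}(t))$ differ for at most one $i$.

*Step 2: comparing the two scales.* Let $\varepsilon=1$ if $k<d$, and $\varepsilon=n^{\max(0,\,1/4-s/2)}$ if $k=d$. We check the hypotheses of Lemma 3, up to logarithmic factors. Intervals of length $1/n$ have masses $\mathcal O_\prec(1)$ in both cases. For $k<d$, Bernstein's inequality gives $\nu_l(I)^{1/2}-(n|I|)^{1/2}\prec1$ for $l=1,2$, as required.

Let $k=d$, and let $I\subset(0,\tau_1]$ have endpoints $y<z$. Bernstein's inequality gives
$$\nu_2(I)^{1/2}-\Big(n\int_Iw\Big)^{1/2}\prec1 .$$
To treat $\nu_1$, put $p_0=0$ and $\pi(t)=t_i$ on $(p_{i-1},p_i]$. Since $n(p_i-p_{i-1})=a_i+\mathcal O_\prec(n^{-1/2})$,
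$$\nu_1(I)=n\int_Iw(\pi(t))\,\mathrm dt+\mathcal O_\prec(n^{1/2}|I|+1).$$
We have $|\pi(t)-t|\le\eta$, where $\eta$ is a constant times $n^{-1/2}$ times a power of $\log n$. Extend $w$ and $g$ by constants outside $[0,\tau_0]$. By monotonicity, $w(\pi(t))$ lies between $w(t-\eta)$ and $w(t+\eta)$. By (A3),
$$\begin{aligned}\int_I\{w(t+\eta)-w(t-\eta)\}\,\mathrm dt&=\int_{-\eta}^{\eta}\{w(z+t)-w(y+t)\}\,\mathrm dt\\&\lesssim\min(|I|\eta^s,\ \eta|I|^s)\le|I|^{1/2}\eta^{\min(1,\,s+1/2)} .\end{aligned}$$
Thus $\nu_1(I)-n\int_Iw\prec\varepsilon(n|I|)^{1/2}+1$. As $w\ge1$, it follows that $\nu_1(I)^{1/2}-\nu_2(I)^{1/2}\prec\varepsilon$.

Lemma 3 and (6) now give isometries into a Hilbert space $H$ such that

$$\big|J_1\big(a_if(p_i)e_\varphi(t_i)\big)_i-J_2\big(b_if(t_i)e_\varphi(t_i)\big)_i\big|\prec\varepsilon \tag{8}$$

for all indicators $\varphi$ and all monotone $f$ with values in $[0,1]$.

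*Step 3: removing the covariate ranks.* For a sample $\mathcal S$, define
$$T_k(\mathcal S)(x)=\widehat F\big(x_1,\dots,x_k,\widehat F_{k+1}^{-1}(x_{k+1}),\dots,\widehat F_d^{-1}(x_d)\big)-\sum_{j\le k}\mathbb C_j(x)\{\widehat F_j(x_j)-x_j\}.$$
Then $T_0(\mathcal S)=\widehat{\mathbb C}$. For $1\le k<d$, we construct a sample $\mathcal S'$ with the law of $\mathcal S$ such that

$$\|T_{k-1}(\mathcal S)-T_k(\mathcal S')\|_\tau\prec n^{-1}. \tag{9}$$

Apply Lemma 2 conditionally, using (8) with $f=\mathrm I_{(0,t]}$. Keep the $k$th covariates and replace the marks by their copies. The resulting sample $\mathcal S'$ has the law of $\mathcal S$. We mark its statistics with primes.

For $e\in\{0,1\}$, let $H_e(x)=n^{-1}\sum_i\mathrm I\{(U_i,W_i)\le x,\delta_i=e\}$. Let $\varphi_{x,e}$ be the indicator of the conditions that this event places on the mark. Write $x^{[k]}$ for $x$ with $x_k$ replaced by $\widehat F_k^{-1}(x_k)$. Lemma 2 and (7) give

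$$H_e(x^{[k]})=H_e'(x)-\mu_{x_k}\varphi_{x,e}\,\{\widehat F_k(x_k)-x_k\}+\mathcal O_\prec(n^{-1}). \tag{10}$$

Setting $x_k=1$ shows that the empirical distribution functions of the marks in the two samples differ by $\mathcal O_\prec(1/n)$. On $[0,\tau_0]$,
$$-\log\{1-\widehat F_d(t)\}=\int_0^t\frac n{R(r)}\,H_1(1,\dots,1,\mathrm dr)+\mathcal O(n^{-1}),$$
and $n/R$ is monotone and bounded. Integration by parts therefore gives

$$\widehat F_j-\widehat F_j'\prec n^{-1}\quad(j\le d),\qquad\widehat w-\widehat w'\prec n^{-1}, \tag{11}$$

with time arguments in $[0,\tau_0]$.

Now integrate the bounded monotone function $\widehat w$ against (10), with $e=1$, in the last variable. The integral of $w$ against $\mu_{x_k}\varphi_{x,1}$ is $\mathbb C_k(x)$, and $\widehat w-w\prec n^{-1/2}$. Hence, for $x_d\le\tau_0$,

$$\widehat F(x^{[k]})=\widehat F'(x)-\mathbb C_k(x)\{\widehat F_k'(x_k)-x_k\}+\mathcal O_\prec(n^{-1}). \tag{12}$$

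Evaluate (12) at $y=(x_1,\dots,x_k,\widehat F_{k+1}^{-1}(x_{k+1}),\dots,\widehat F_d^{-1}(x_d))$. The weights are bounded, so
$$|\widehat F'(y)-\widehat F'(z)|\lesssim\sum_j|\widehat F_j'(y_j)-\widehat F_j'(z_j)|.$$
By (11), we may therefore replace the quantiles inside $\widehat F'$ by their primed versions, at a cost of $\mathcal O_\prec(1/n)$. By (4) and (5),
$$\{\mathbb C_k(y)-\mathbb C_k(x)\}\{\widehat F_k'(x_k)-x_k\}\prec\min\{1,\,n^{-1/2}/\sigma(x_k)\}\,\rho(x_k)\lesssim n^{-1}.$$
The correction terms with $j<k$ are handled by (11). This proves (9).

Applying (9) for $k=1,\dots,d-1$ gives a sample, again denoted by $\mathcal S$, for which $T_{d-1}(\mathcal S)$ is within $\mathcal O_\prec(1/n)$ of the original estimator.

*Step 4: removing the Kaplan–Meier ranks.* Apply Steps 1 and 2 to this sample with $k=d$. We must match the weighted sums while nearly preserving the unweighted margins $\widehat F_j$, $j<d$.

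Call the failures in $(\tau_1,\tau_0]$ the reserve. With probability $1-\mathcal O(n^{-q})$, their number is of order $n$. For bounded $\psi$, let $z_\psi$ list the vectors $e_\psi(t)$ over the reserve, and let $H_0$ be the corresponding direct sum of copies of $E$. Extend $J_1$ and $J_2$ by the identity on $H_0$.

We apply Lemma 2 to all failures in $(0,\tau_0]$, with two kinds of coefficient pairs:

- the pairs $(a_i\mathrm I(p_i\le v))_i$ and $(b_i\mathrm I(t_i\le v))_i$, for $v\le\tau$, extended by zero on the reserve;
- the pair in which all coefficients equal one.

Pairs of the first kind are controlled by (8). For the last pair, put $\Delta_i=1/a_i-g(p_i)$, so that $1=a_ig(p_i)+a_i\Delta_i=b_ig(t_i)$. Then (8) with $f=g$ gives

$$J_1(e_\varphi(t_i))_i-J_2(e_\varphi(t_i))_i=r_\varphi+\mathcal O_\prec(\varepsilon),\qquad r_\psi:=J_1\big(a_i\Delta_ie_\psi(t_i)\big)_i . \tag{13}$$

We have $|\Delta_i|\le g(p_i-\eta)-g(p_i+\eta)+\mathcal O_\prec(n^{-1/2})$. Each point belongs to $\mathcal O(n\eta)$ of the intervals $[p_i-\eta,p_i+\eta]$. Monotonicity and (A3) therefore give

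$$\sum_i|\Delta_i|\prec n^{1/2},\qquad\max_i|\Delta_i|\prec n^{-s/2},\qquad\sum_i\Delta_i^2\prec n^{(1-s)/2}. \tag{14}$$

Thus $|r_\varphi|\prec n^{(1-s)/4}$ for indicators $\varphi$. Since $\varepsilon\le n^{(1-s)/4}$, the hypothesis of Lemma 2 holds with error $\mathcal O_\prec(n^{1-\gamma})$ for $\gamma=(3+s)/4$.

Suppose now that $c$ is bounded away from zero and infinity. We remove $r_\varphi$ by a small rotation involving the reserve. Let $\operatorname{sd}(\psi)$ be the standard deviation of $\psi$ under Lebesgue measure. Then $|e_\psi(t)|$ is comparable to $\operatorname{sd}(\psi)$, uniformly in $t$, and $|z_\psi|$ is comparable to $n^{1/2}\operatorname{sd}(\psi)$.

Define $L:H_0\to H$ by $Lz_\psi=r_\psi$. Extend it by continuity, and by zero on the orthogonal complement of the $z_\psi$. By (14), $L$ is well defined and $\|L\|^2\prec n^{-1/2}$. If $y=J_1(y_i)_i$ with $\max_i|y_i|\lesssim1$, then
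$$|\langle y,r_\psi\rangle|\lesssim\operatorname{sd}(\psi)\sum_i|\Delta_i|\prec|z_\psi| ,$$
so $|L^*y|\prec1$.

The operator $A(y,z)=(-Lz,L^*y)$ on $H\oplus H_0$ is skew-adjoint. Hence $e^A$ is orthogonal, and $\|e^A-\mathrm{Id}-A\|\le\|L\|^2/2$. For $y$ as above and $|z|\lesssim n^{1/2}$, we obtain
$$e^A(y,z)=(y-Lz,\,z)+\mathcal O_\prec(1).$$
Replace $J_1$ by $e^AJ_1$. This cancels $r_\varphi$ in (13). It changes the vectors of the first kind, which have $z=0$, by only $\mathcal O_\prec(1)$. The hypothesis of Lemma 2 now holds with error $\mathcal O_\prec(\varepsilon)$, and $\varepsilon=n^{1-\gamma}$ for $\gamma=\min(1,3/4+s/2)$.

In either case, let $(\zeta_i^*)$ be the sample obtained by replacing the covariates of the failures in $(0,\tau_0]$ by their copies from Lemma 2. It is an i.i.d. sample from the model, with the same pairs $(W_i,\delta_i)$ as $\mathcal S$. The pair of constant coefficients gives $\widehat F_j-\widehat F_j^*\prec n^{-\gamma}$ for $j<d$. The other pairs and (7) give

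$$\begin{aligned}\widehat F\big(u,\widehat F_d^{-1}(v)\big)={}&\frac1n\sum_i\delta_iw(W_i)\,\mathrm I(W_i\le v)\{\mathrm I(U_i^*\le u)-\mathbb C_d(u,W_i)\}\\&+\int_0^v\mathbb C_d(u,t)\,\mathrm d\widehat F_d(t)-\mathbb C_d(x)\{\widehat F_d(v)-v\}+\mathcal O_\prec(n^{-\gamma}).\end{aligned}\tag{15}$$

*Step 5: conclusion.* In the second line of (15), we may replace $\widehat F_d(t)$ by $t+\overline\kappa(t)$ at a cost of $\mathcal O_\prec(1/n)$. On $[0,1/n]$, both functions have variation $\mathcal O_\prec(1/n)$. On $[1/n,\tau]$, we integrate by parts and use Lemma 4, since $\mathbb C_d(u,\cdot)$ has variation $\mathcal O(\log n)$ there.

Substituting $\mathrm d\kappa=w\,\mathrm dM-\kappa\,\mathrm dt/(1-t)$ yields
$$T_{d-1}(\mathcal S)(x)=\mathbb C(x)+\frac1n\sum_i\chi_x(\zeta_i^*)+\mathcal O_\prec(n^{-\gamma}).$$
With Step 3, this bounds the first term of (3).

The functions $w(t)$ and $w(t)/(1-t)$ are bounded and monotone on $[0,\tau]$, and $0\le\mathbb C_j\le1$. Formula (2) can therefore be written as $\chi_x(\zeta)=\int\mathrm I(\zeta\le y)\,m_x(\mathrm dy)$, where the signed measures $m_x$ have uniformly bounded total variation. Apply Lemma 1 to $(\zeta_i^*)$, and let $\mathbb G_n$ be the continuous version of $n^{-1/2}\int\Gamma\,\mathrm dm_x$. It has the law of $\mathbb G$. Since $E\chi_x=0$,
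$$\sum_i\chi_x(\zeta_i^*)-n^{1/2}\mathbb G_n(x)\prec1$$
on any fixed countable set of points $x$. This bounds the second term of (3), because $\widehat{\mathbb C}$ is a step function and $\mathbb C$ and $\mathbb G_n$ are continuous. Part 1 follows.

For part 2, all weights equal one, and we treat $V$ as a $d$th covariate $U_d$. The covariate case of Steps 1–3 then applies on the whole cube for $k=1,\dots,d$. The final statistic $T_d$ is exactly $\mathbb C+n^{-1}\sum_i\chi_\cdot(\zeta_i^*)$, because (2) reduces to
$$\chi_x=\mathrm I\{(U,V)\le x\}-\mathbb C(x)-\sum_{j\le d}\mathbb C_j(x)\{\mathrm I(U_j\le x_j)-x_j\}.$$
Lemma 1 gives the Gaussian approximation as before. ■

**Proof of Theorem 2.**

1. Take $q=8$ in Theorem 1. The estimator is bounded and $\|\mathbb G\|_\tau$ has all moments, so the exceptional event is negligible in quadratic mean. This gives the upper bound. With probability tending to one, $v\mapsto\widehat{\mathbb C}(1,\dots,1,v)$ has a jump of at least $1/n$ in $(0,\tau)$. Its distance from any continuous function is then at least $1/(2n)$.

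2. The conditions hold with $\tau_0=7/8$. By fixing the additional coordinates at one, we may assume $d=2$. Put $u=\lfloor n/2\rfloor/n$, $v_1=1/2-n^{-1/2}$ and $v_2=1/2$, and define
$$\Lambda f=f(u,v_2)-f(u,v_1)-u\{f(1,v_2)-f(1,v_1)\}.$$
Then $|\Lambda f|\le4\|f\|_\tau$ and $\Lambda\mathbb C=0$. In this model,
$$\chi_{(u,v)}=\{\mathrm I(U\le u)-u\}\{\delta w(W)\mathrm I(W\le v)-v\}.$$
There is no censoring before $1/2$, so

$$E(n^{1/2}\Lambda\mathbb G)^2=u(1-u)(n^{1/2}-1). \tag{16}$$

Let $\mathcal A$ be the set of failures with $\widehat F_2^{-1}(v_1)<W_i\le\widehat F_2^{-1}(v_2)$, and put $a_i=\widehat w(W_i)$. Then
$$n\Lambda\widehat{\mathbb C}=\sum_{i\in\mathcal A}a_i\{\mathrm I(\operatorname{rank}U_i\le nu)-u\}.$$
The ranks form a uniform permutation independent of the pairs $(W_i,\delta_i)$. Given these pairs, the sum is centred and has variance

$$u(1-u)\,\frac n{n-1}\Big\{\sum_{\mathcal A}a_i^2-\frac1n\Big(\sum_{\mathcal A}a_i\Big)^2\Big\}. \tag{17}$$

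With probability $1-\mathcal O(n^{-2})$, the $a_i$ are bounded and $\sum_{\mathcal A}a_i=n^{1/2}+\mathcal O(1)$. The expression in braces is then
$$n^{1/2}+\sum_{\mathcal A}a_i(a_i-1)+\mathcal O(1),$$
and every term of this sum is nonnegative.

By Lemma 4 and the central limit theorem, the event $\{\widehat F_2(1/2+n^{-1/2})<v_1\}$ has probability tending to $\Phi(-4)>0$. On this event, all failures in $\mathcal A$ occur after $1/2+n^{-1/2}$. Outside the exceptional event of Lemma 4, their weights then satisfy $a_i-1\ge n^{-s/2}/2$. Hence, for some $\epsilon>0$ and all large $n$,
$$E(n\Lambda\widehat{\mathbb C})^2\ge u(1-u)\,n^{1/2}(1+\epsilon n^{-s/2}).$$
Compare this with (16). Under every coupling, the triangle inequality in $L^2$ gives
$$\|n\Lambda\widehat{\mathbb C}-n^{1/2}\Lambda\mathbb G\|_{L^2}\gtrsim n^{1/4-s/2}.$$
Dividing by $4n$ proves part 2.

3. When $s=0$, the weights equal $1$ before $1/2$ and $2+o_P(1)$ after it. Put $N_n=n^{1/2}\{1/2-\widehat F_2(1/2)\}$, which converges in law to $N_0\sim N(0,1/4)$. The failures of $\mathcal A$ that occur after $1/2$ have total weight $n^{1/2}\min(1,N_n^+)+\mathcal O_P(1)$. Therefore $n^{-1/2}\sum_{\mathcal A}a_i^2$ converges in law to $1+\min(1,N_0^+)$.

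The coefficients are bounded and (17) diverges, so the central limit theorem for sampling without replacement (Hájek, 1960) applies conditionally. It gives
$$n^{3/4}\Lambda\widehat{\mathbb C}\ \xrightarrow{\ d\ }\ \tfrac12\{1+\min(1,N_0^+)\}^{1/2}N_1,$$
where $N_1$ is standard normal and independent of $N_0$. The limit has kurtosis greater than three, so it is not normal.

The normal laws, including the degenerate ones, form a weakly closed set. The limit is therefore at positive Prokhorov distance from that set. Since $n^{3/4}\Lambda\mathbb Z_n$ is normal and $|\Lambda f|\le4\|f\|_\tau$, part 3 follows. ■

**Proof of Corollary 1.** Each of the $d$ factors of $k_{x,h}$ has supremum and total variation $\mathcal O(1/h)$, uniformly in $x$ and $h\le1/2$. On $[0,1]$, the last factor vanishes beyond $\tau$. Integration by parts in each variable gives
$$\Big|\int k_{x,h}\,\mathrm d\big(\widehat{\mathbb C}-\mathbb C-n^{-1/2}\mathbb G_n\big)\Big|\lesssim h^{-d}\,\big\|\widehat{\mathbb C}-\mathbb C-n^{-1/2}\mathbb G_n\big\|_\tau .$$
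Multiply by $(nh^d)^{1/2}$ and use (3). ■
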